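\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\LL}[1]{\mathcal{L}_{#1}}
\newcommand{\SSS}[1]{\mathcal{S}_{#1}}
\newcommand{\vmat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gram}{Gram}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
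\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{On the Classes of Linear Operators\\ with Convex Interpolation Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tight worst-case analyses of methods that call a linear operator rest on interpolation conditions that are convex in the Gram matrix of the inputs and outputs. Bousselmi, Deng, Lu, Glineur and Hendrickx showed that, for symmetric or rectangular operators, such conditions can only confine the eigenvalues or singular values to some set. They asked what can be required of general square matrices. We give a complete answer for conditions valid in all dimensions. First, we characterize the classes of square matrices with convex interpolation conditions by three closure properties. Then, we prove that the classes with closed convex conditions form exactly three families: compact matrix convex sets, their resolvents, and resolvents of closed matrix convex sets extended by a scalar block. For symmetric operators, the set of allowed eigenvalues must therefore be an interval together with at most one point. Finally, we derive semidefinite conditions for all three families when the matrix convex set is given by a linear matrix inequality. We also show that, for $N$ data points, every other set of eigenvalues is correctly described from dimension $3N$ on, and that this threshold is sharp.
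\end{abstract}

\section{Introduction}\label{sect:intro}
The Performance Estimation Problem (PEP) approach \cite{DT,THG} computes the worst case of an optimization method by optimizing over the finitely many vectors that the method generates. The result is exact when the constraints placed on these vectors say precisely that they come from an admissible problem. If the method calls a matrix $M$ and its transpose, the relevant notion is the following.

\begin{definition}[Interpolability, \cite{BHG}]\label{def:interp}
Let $\M$ be a class of real matrices. A quadruple $(X,Y,U,V)$ of matrices with $N$ columns is $\M$-interpolable if $Y=MX$ and $V=M^TU$ for some $M\in\M$. A pair $(X,Y)$ is $\M$-interpolable if $(X,Y,0,0)$ is.
\end{definition}

For $S\subseteq\R$, let $\LL{S}$ be the class of matrices with all singular values in $S$, and $\SSS{S}$ the class of symmetric matrices with all eigenvalues in $S$. Bousselmi, Hendrickx and Glineur \cite{BHG} found interpolation conditions for $\LL{[0,L]}$, for $\SSS{[\mu,L]}$ and for skew-symmetric matrices of bounded norm. We recall the first of these.

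\begin{theorem}[Theorem 3.1 of \cite{BHG}]\label{th:BHG}
Let $L\ge0$. A quadruple $(X,Y,U,V)$ is $\LL{[0,L]}$-interpolable if, and only if,
\[
X^TV=Y^TU,\qquad Y^TY\preceq L^2X^TX,\qquad V^TV\preceq L^2U^TU .
\]
\end{theorem}

Conditions of this kind have been used for primal-dual methods \cite{BHG}, in decentralized optimization \cite{CH} and in control \cite{CBH}.

\paragraph{Gram representation and the role of the dimension}
Write $\Gram(Z)=Z^TZ$. For a square operator, a PEP has access to $\Gram(X\ Y\ U\ V)$. For a rectangular operator, it has access to the pair $(\Gram(X\ V),\Gram(Y\ U))$. Let $\GG^N_\M$ and $\mathcal P^N_\M$ be the sets of these matrices and of these pairs, taken over all $\M$-interpolable quadruples with $N$ columns. The main result of Bousselmi, Deng, Lu, Glineur and Hendrickx \cite{BDLGH} is the following limitation.

\begin{theorem}[Theorem 2.4 of \cite{BDLGH}]\label{th:source}
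Let $\M$ be a class of symmetric (resp.\ rectangular) matrices. If $\GG^N_\M$ (resp.\ $\mathcal P^N_\M$) is convex, then it equals $\GG^N_{\SSS{S}}$ (resp.\ $\mathcal P^N_{\LL{S}}$) for some $S\subseteq\R$.
\end{theorem}

Its proof diagonalizes $M$, and so does not apply to general square matrices. It also puts no restriction on $S$. Theorem~\ref{th:BHG}, however, provides more than a convex set of Gram matrices: it decides the interpolability of any given data, whatever their dimension. We give this property a name.

\begin{definition}[Convex interpolation conditions]\label{def:cond}
A class $\M$ of square matrices has \emph{convex interpolation conditions} if, for each $N$, there is a convex set $\Omega^N$ such that, for all $n\ge1$ and all $X,Y,U,V\in\R^{n\times N}$,
\[
(X,Y,U,V)\text{ is $\M$-interpolable}\iff\Gram(X\ Y\ U\ V)\in\Omega^N .
\]
The conditions are \emph{closed} if the sets $\Omega^N$ can be chosen closed. For rectangular matrices, we use the pair of Gram matrices and let both dimensions be arbitrary.
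\end{definition}

Since $\GG^N_\M$ is the set of positive semidefinite elements of $\Omega^N$, one can always take $\Omega^N=\GG^N_\M$, which is then a convex cone. Non-strict inequalities on continuous functions of the Gram matrix, such as those of \cite{BHG}, give closed conditions.

Theorem 2.5 of \cite{BDLGH} asserts that membership in $\GG^N_{\SSS{S}}$ characterizes $\SSS{S}$-interpolability for every $S$. Its proof assumes that the Gram matrix can be realized by an operator whose dimension does not exceed that of the data. This can fail, and so can the statement.

\begin{example}\label{ex:three}
Let $S=\{-1,0,1\}$, $x=(2,0)^T$ and $y=(0,1)^T$. The pair $(x,y)$ has the same Gram matrix as $(x',M'x')$, where $M'=\mathrm{diag}(-1,0,1)$ and $x'=(1,\sqrt6,1)^T/\sqrt2$. But every symmetric $2\times2$ matrix mapping $x$ to $y$ has determinant $-1/4$, so none belongs to $\SSS{S}$.
\end{example}

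We therefore consider two questions, both raised in \cite{BDLGH}:
\begin{itemize}
\item[1.] Which classes of linear operators have convex interpolation conditions? In particular, which properties of a general square matrix can be imposed?
\item[2.] What can be obtained for an arbitrary set of eigenvalues?
\end{itemize}

\paragraph{Contributions and outline of the paper}
In Section~\ref{sect:limitation}, we characterize all classes of square matrices with convex interpolation conditions (Theorem~\ref{th:criterion}). Our main result then lists those with closed convex conditions (Theorem~\ref{th:main}). In the two settings of Theorem~\ref{th:source}, the arbitrary set $S$ is replaced by an interval and at most one point for eigenvalues (Corollary~\ref{cor:sym}), and by an interval starting at $0$ for singular values (Proposition~\ref{prop:rect}). In Section~\ref{sect:conditions}, we write the conditions as semidefinite constraints (Theorem~\ref{th:sdp}). In Section~\ref{sect:arbitrary}, we show that the symmetric case of \cite[Theorem 2.5]{BDLGH} holds for $N$ pairs in dimension $n\ge3N$, and that $3N$ cannot be lowered (Theorem~\ref{th:3N}). In Section~\ref{sect:application}, we discuss the consequences for PEP.

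Several ingredients come from earlier work. Matrix convex sets are classical in operator theory \cite{EW}, and they appear in the study of dimension-free convex descriptions \cite{LC}. The idea of compressing an operator to the span of the data, behind Section~\ref{sect:conditions}, is used in the convex Positivstellensatz of Helton, Klep and McCullough \cite{HKM}. That an interval and a point do give exact conditions follows from a theorem of Sun and Zalar on the matrix moment problem \cite[Theorem 5.1]{SZ}. Their proof lowers one diagonal block of a moment matrix as far as positivity permits. Our main new step is a converse: every class with convex conditions allows such an operation, after a suitable rotation of the input and output (Proposition~\ref{prop:pivot}).

\paragraph{Notations and conventions}
All matrices are real. A \emph{class} is a nonempty set of matrices of any positive sizes, square unless stated otherwise. The set of $n\times n$ members of $\M$ is $\M_n$, and we view $\M_1$ as a subset of $\R$. A class is \emph{closed} if every $\M_n$ is closed, \emph{bounded} if the spectral norm $\|\cdot\|$ is bounded on it, and \emph{compact} if it is both. A matrix $W$ is \emph{isometric} if $W^TW=I$. We write $\oplus$ for the block-diagonal sum, $\otimes$ for the Kronecker product, and $\ip QG=\tr(QG)$ for symmetric matrices. Two matrices of the same size with the same Gram matrix differ by an orthogonal left factor \cite[Theorem 7.3.11]{HJ}. Finally, we set
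\[
\HH^N_\M=\{\Gram(X\ \ MX):\ n\ge1,\ M\in\M_n,\ X\in\R^{n\times N}\},
\]
which we identify with the section $U=V=0$ of $\GG^N_\M$.

\section{Limitation of convex interpolation for square operators}\label{sect:limitation}
Section~\ref{ssec:gram} translates convexity and exactness into properties of the class. Section~\ref{ssec:main} states the classification, and Section~\ref{ssec:spectral} returns to eigenvalues and singular values.

\subsection{Gram matrices and closure properties}\label{ssec:gram}
The convexity of $\GG^N_\M$ alone is easy to analyze, by the argument of \cite{BDLGH} with blocks in place of eigenvalues. Every square matrix is orthogonally similar to a direct sum of matrices that cannot be split further in this way. Call these its irreducible blocks, and let $\Delta(\M)$ be the class of finite direct sums of irreducible blocks of members of $\M$.

\begin{proposition}\label{prop:hull}
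For every class $\M$ and every $N$, we have $\conv\GG^N_\M=\GG^N_{\Delta(\M)}$.
\end{proposition}
\begin{proof}
The set $\GG^N_{\{M\}}$ is a cone containing $0$, and it depends only on the orthogonal similarity class of $M$. Splitting the rows of the data gives $\GG^N_{\{M_1\oplus M_2\}}=\GG^N_{\{M_1\}}+\GG^N_{\{M_2\}}$. Hence both sides consist of the finite sums of elements of the cones $\GG^N_{\{B\}}$, where $B$ ranges over the irreducible blocks.
\end{proof}

Irreducible blocks of symmetric matrices are scalars, so this contains the symmetric case of Theorem~\ref{th:source}. Exactness is more demanding: one must be able to remove a dimension without leaving the class.

\begin{theorem}[Classes with convex interpolation conditions]\label{th:criterion}
A class $\M$ has convex interpolation conditions if, and only if, the following hold.
\begin{itemize}
\item[\rm(P1)] If $M\in\M$ and $R$ is orthogonal, then $RMR^T\in\M$.
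\item[\rm(P2)] If $M_1,M_2\in\M$, then $M_1\oplus M_2\in\M$.
\item[\rm(P3)] If $n\ge1$ and $\vmat Ab{c^T}d\in\M_{n+1}$ with $d\in\R$, then $A+t\,bc^T\in\M_n$ for some $t\in\R$.
\end{itemize}
In that case, the conditions are closed if, and only if, $\M$ is compact.
\end{theorem}
\begin{proof}
\emph{(Necessity)} A matrix $M$ belongs to $\M$ exactly when $(I,M)$ is interpolable. The pairs $(I,M)$ and $(R,RM)$ have the same Gram matrix, which gives (P1). The Gram matrix of $(I,M_1\oplus M_2)$ is the sum of two Gram matrices of pairs interpolated by $M_1$ and by $M_2$. Since $\GG^N_\M$ is a convex cone, this gives (P2).

For (P3), let $X,U\in\R^{n\times n}$ be the orthogonal projectors onto $c^\perp$ and $b^\perp$. After a zero row is appended, $(X,AX,U,A^TU)$ is interpolated by the given matrix of size $n+1$. The zero row does not affect the Gram matrix, so the quadruple itself is interpolated by some $M'\in\M_n$. The difference $D=M'-A$ satisfies $DX=0$ and $UD=0$. Thus $D=(I-U)D(I-X)$, which is a multiple of $bc^T$.

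\emph{(Sufficiency)} By (P2), the cone $\GG^N_\M$ is convex. Let $Z=(X\ Y\ U\ V)$ have $n$ rows and the same Gram matrix as an interpolable quadruple with $n'$ rows. Adding zero rows and using (P2), we may assume $n'\ge n$. By (P1), the matrix $Z$ padded with $n'-n$ zero rows is then interpolable.

It remains to remove the zero rows one at a time. Suppose that $\vmat Ab{c^T}d\in\M$ interpolates a quadruple $(\tilde X,\tilde Y,\tilde U,\tilde V)$ padded with one zero row. This means
\[
\tilde Y=A\tilde X,\qquad c^T\tilde X=0,\qquad \tilde V=A^T\tilde U,\qquad b^T\tilde U=0 .
\]
Every matrix $A+t\,bc^T$ then interpolates $(\tilde X,\tilde Y,\tilde U,\tilde V)$, and one of them is in $\M$ by (P3).

\emph{(Closedness)} Suppose that the conditions are closed. Then $\M_n=\{M:\Gram(I\ M)\in\HH^n_\M\}$ is closed. If $\M$ were unbounded, there would be $M_k\in\M$ and $x_k$ with $\|x_k\|\to0$ and $\|M_kx_k\|=1$. In the limit, the scalar pair $(0,1)$ would be interpolable, which is absurd. Conversely, a matrix $G\succeq0$ lies in $\GG^N_\M$ exactly when the quadruple $G^{1/2}$ is interpolated by a member of $\M_{4N}$. This is a closed condition when $\M_{4N}$ is compact.
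\end{proof}

\subsection{Main result}\label{ssec:main}
In (P3), the number $t$ may depend on the matrix in an arbitrary way. Two natural choices are $t=0$, which is a compression, and $t=1/(\lambda-d)$, which corresponds to a Schur complement of $M-\lambda I$. We will see that a compact class always admits one of these rules, with a single $\lambda$ for the whole class.

\begin{definition}[Matrix convex class, \cite{EW}]
A class $\C$ is \emph{matrix convex} if it is closed under direct sums and under the compressions $T\mapsto W^TTW$ with $W$ isometric.
\end{definition}

If $\C$ is closed and matrix convex, then $\C_1=\{x^TTx:T\in\C,\ \|x\|=1\}$ is a closed interval. If moreover $0\notin\C_1$, there is thus a $\gamma>0$ such that
\begin{equation}\label{eq:gamma}
|x^TTx|\ge\gamma\|x\|^2\qquad\text{for all }T\in\C\text{ and all }x .
\end{equation}
In particular, every $T\in\C$ is invertible and $\|T^{-1}\|\le1/\gamma$. For $\lambda\in\R$, we can then define
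\begin{align*}
\Res_\lambda(\C)&=\{\lambda I+T^{-1}:\ T\in\C\},\\
\Res^+_\lambda(\C)&=\{\lambda I+WT^{-1}W^T:\ T\in\C,\ W\text{ isometric}\}\cup\{\lambda I_n:\ n\ge1\}.
\end{align*}
Up to orthogonal similarity, the second class consists of the matrices $(\lambda I+T^{-1})\oplus\lambda I$, where either block may be absent.

\begin{theorem}[Classes with closed convex interpolation conditions]\label{th:main}
A class $\M$ of square matrices has closed convex interpolation conditions if, and only if, it is of one of the following types, where $\C$ is a matrix convex class and $\lambda\in\R$:
\begin{itemize}
\item[\rm(I)] $\M=\C$, with $\C$ compact;
\item[\rm(II)] $\M=\Res_\lambda(\C)$, with $\C$ compact and $0\notin\C_1$;
\item[\rm(III)] $\M=\Res^+_\lambda(\C)$, with $\C$ closed and $0\notin\C_1$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

\begin{remark}\label{rem:types}
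None of the types can be omitted. Note that $\M_1$ is an interval for types (I) and (II), and has at least two points for type (III). Let $J$ be the plane rotation by $\pi/2$.
\begin{itemize}
\item By the Cayley transform, the orthogonal matrices form the class $\Res^+_{-1}(\C)$ with $\C=\{T:T+T^T=I\}$. Here $\M_1=\{-1,1\}$, so this class is of type (III) only.
\item The class $\{(I+B)^{-1}:B^T=-B,\ \|B\|\le1\}$ is of type (II) only. Indeed $\M_1=\{1\}$, whereas $(I+J)^{-1}$ has diagonal entries $1/2$.
\item The class $\{B:B^T=-B,\ \|B\|\le1\}$ is of type (I) only. Indeed $\M_1=\{0\}$, and type (II) would force $\lambda\neq0$ and $\C_1=\{-1/\lambda\}$, whereas $(J-\lambda I)^{-1}$ has diagonal entries $-\lambda/(1+\lambda^2)$.
\end{itemize}
\end{remark}

\subsection{Sets of eigenvalues and singular values}\label{ssec:spectral}
The first statement below needs no closedness assumption.

\begin{corollary}[Symmetric operators]\label{cor:sym}
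Let $\M$ be a class of symmetric matrices.
\begin{itemize}
\item[1.] If $\M$ has convex interpolation conditions, then $\M=\SSS{S}$, where the closure $\hat S$ of $S$ in the circle $\R\cup\{\infty\}$ is the union of a connected set and at most one point.
\item[2.] $\M$ has closed convex interpolation conditions if, and only if, $\M=\SSS{[\mu,L]\cup\{a\}}$ for some real numbers $a$ and $\mu\le L$.
\end{itemize}
\end{corollary}
\begin{proof}
For statement 1, apply (P1)--(P3) to diagonal matrices. This gives $\M=\SSS{S}$ with $S=\M_1$. Identify $s\in\R$ with the line spanned by $(1,s)^T$, and $\infty$ with the line spanned by $(0,1)^T$. The cone $\cl\HH^1_\M$ is generated by the matrices $vv^T$ with $\R v\in\hat S$, and these are its only elements of rank one.

Let $p$ be the unit vector given by Proposition~\ref{prop:pivot} in the appendix, and let $p'$ be a unit vector orthogonal to it. The vectors $v_\tau=p'+\tau p$, $\tau\in\R$, parametrize the lines other than $\R p$. For $\theta\in[0,1]$ and $\eta=\theta\sigma+(1-\theta)\tau$, we have
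\[
\theta v_\sigma v_\sigma^T+(1-\theta)v_\tau v_\tau^T-\theta(1-\theta)(\sigma-\tau)^2pp^T=v_\eta v_\eta^T .
\]
If $\R v_\sigma$ and $\R v_\tau$ lie in $\hat S$, then so does $\R v_\eta$, by \eqref{eq:pivot} with $N=1$. Hence $\hat S\setminus\{\R p\}$ is connected.

For statement 2, closed conditions make $S$ compact by Theorem~\ref{th:criterion}, and statement 1 gives its form. Conversely, the class is of type (I) if $a\in[\mu,L]$. Otherwise it equals $\Res^+_a(\SSS{[1/(L-a),\,1/(\mu-a)]})$.
\end{proof}

\begin{corollary}[Singular values of square operators]\label{cor:square}
Let $S\subseteq[0,\infty)$ be nonempty and compact. The square matrices of $\LL{S}$ have convex interpolation conditions if, and only if, $S=[0,L]$ or $S=\{L\}$ for some $L\ge0$.
\end{corollary}
\begin{proof}
Properties (P1)--(P3) and compactness pass to the symmetric members of the class, which form $\SSS{S\cup(-S)}$. By Corollary~\ref{cor:sym}, the set $S\cup(-S)$ is an interval together with at most one point. Being symmetric about $0$, it equals $[-L,L]$ or $\{-L,L\}$. Conversely, a norm ball is of type (I), and for $L>0$ the orthogonal matrices multiplied by $L$ are of type (III).
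\end{proof}

This does not contradict the conditions for $\LL{[\mu,L]}$ in \cite[Theorem 3.6]{BDLGH}. Those involve auxiliary vectors that must lie in the space of the data, and so they depend on its dimension. The rectangular case has a direct proof.

\begin{proposition}[Rectangular operators]\label{prop:rect}
A class $\M$ of rectangular matrices has convex interpolation conditions if, and only if, $\M=\LL{S}$ for an interval $S\subseteq[0,\infty)$ containing $0$.
\end{proposition}
\begin{proof}
\emph{(Necessity)} Let $S$ be the set of nonnegative $1\times1$ members of $\M$. Zero data are interpolable in all dimensions, so $\M$ contains a $1\times2$ matrix. A unit vector of its kernel yields the same Gram matrices as the scalar pair $(1,0)$, so $0\in S$. The Gram matrices of the scalar pair $(1,s)$ are affine in $s^2$, so $S$ is an interval.

If $M\in\M$, a leading singular vector shows in the same way that $\|M\|\in S$. Conversely, let $\|M\|\in S$ and write $M^TM=\sum_is_i^2v_iv_i^T$ in an orthonormal basis $(v_i)$, with $s_i\in S$. The Gram matrices of $(I,M)$ are the sums of those of the interpolable one-row pairs $(v_i^T,s_iv_i^T)$. Hence $M\in\M$.

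\emph{(Sufficiency)} The convex sets described in Theorem~\ref{th:BHG} increase with $L$. Their union over $L\in S$ is convex and characterizes $\LL{S}$-interpolability.
\end{proof}

\section{Interpolation conditions for the three types}\label{sect:conditions}
We now make the conditions explicit when $\C$ is defined by a linear matrix inequality. Given square matrices $A_0=A_0^T$ and $A_1$ of the same size, put
\[
\Phi(G,H)=A_0\otimes G+A_1\otimes H+A_1^T\otimes H^T,\qquad \C=\{T:\Phi(I,T)\succeq0\}.
\]
We assume that $\C$ is nonempty. It is then a closed matrix convex class. Let $\widehat\C$ be the set of pairs $(G,H)$ of square matrices of equal size such that
\begin{equation}\label{eq:hat}
\Phi(G,H)\succeq0\quad\text{and}\quad\vmat{G}{(H\ \ H^T)}{(H\ \ H^T)^T}{\Xi}\succeq0\ \text{ for some symmetric }\Xi .
\end{equation}
The second constraint says that $G\succeq0$ and that the ranges of $H$ and $H^T$ lie in that of $G$.

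\begin{lemma}\label{lem:hat}
For all $T\in\C$ and all $P$ of compatible size, $(P^TP,P^TTP)\in\widehat\C$. Conversely, if $E$ has full row rank and $(E^TE,H)\in\widehat\C$, then $H=E^TTE$ for some $T\in\C$.
\end{lemma}
\begin{proof}
We have $\Phi(P^TP,P^TTP)=(I\otimes P)^T\Phi(I,T)(I\otimes P)$ and $\range P^T=\range P^TP$, which gives the first claim. For the second, the range conditions give $H=E^TTE$ for some $T$. The same identity shows that $\Phi(I,T)\succeq0$, because $I\otimes E$ is surjective.
\end{proof}

\begin{theorem}[Semidefinite interpolation conditions]\label{th:sdp}
Let $X,Y,U,V\in\R^{n\times N}$ and $\lambda\in\R$. Put $Z=(X\ Y\ U\ V)$, $Y_\lambda=Y-\lambda X$ and $V_\lambda=V-\lambda U$. In statements 2 and 3, assume $0\notin\C_1$.
\begin{itemize}
\item[1.] $(X,Y,U,V)$ is $\C$-interpolable if, and only if, $(Z^TZ,H)\in\widehat\C$ for some $H$ whose first block column is $Z^TY$ and whose third block row is $V^TZ$.
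\item[2.] It is $\Res_\lambda(\C)$-interpolable if, and only if, $(Y_\lambda,X,V_\lambda,U)$ is $\C$-interpolable.
\item[3.] It is $\Res^+_\lambda(\C)$-interpolable if, and only if, $V^TX=U^TY$ and, for some $B\in\R^{N\times N}$,
\[
\left(\Gram(Y_\lambda\ V_\lambda),\ \vmat{Y_\lambda^TX}{B}{V_\lambda^TX}{U^TV_\lambda}\right)\in\widehat\C .
\]
\end{itemize}
\end{theorem}
\begin{proof}
In statement 1, an interpolant $T$ yields $H=Z^TTZ$. For the converse, fix $s\in\C_1$. If $Z=0$, then $sI$ interpolates. Otherwise, write $Z=WE$ with $W$ isometric and $E$ of full row rank. Lemma~\ref{lem:hat} gives $H=E^TTE$ with $T\in\C$. The matrix $M=WTW^T+s(I-WW^T)$ belongs to $\C$ and satisfies $Z^TMZ=H$. Hence $Z^T(MX-Y)=0$ and $Z^T(M^TU-V)=0$. The columns of $MX-Y$ and $M^TU-V$ lie in $\range Z$, so they vanish.

Statement 2 holds because $Y=(\lambda I+T^{-1})X$ is equivalent to $X=TY_\lambda$, and similarly for the transpose.

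For statement 3, let $P=(Y_\lambda\ V_\lambda)$. The conditions say that $(P^TP,H)\in\widehat\C$ for some $H$ with first block column $P^TX$ and second block row $U^TP$. If $P=0$, they hold with $H=0$, and $\lambda I$ interpolates. Assume $P\ne0$. If $\lambda I+WT^{-1}W^T$ interpolates, then $P=WE$ with $E=(T^{-1}W^TX\ \ T^{-T}W^TU)$, and $H=E^TTE$ is as required.

Conversely, write $P=WE$ with $W$ isometric and $E=(E_1\ E_2)$ of full row rank. Lemma~\ref{lem:hat} gives $H=E^TTE$ with $T\in\C$. The prescribed blocks of $H$ read $E^TTE_1=E^TW^TX$ and $E_2^TTE=U^TWE$. Thus $TE_1=W^TX$ and $T^TE_2=W^TU$, and $\lambda I+WT^{-1}W^T$ interpolates the data.
\end{proof}

All these constraints are linear matrix inequalities or linear equations in the Gram matrix and the auxiliary variables.

\section{Interpolation conditions for arbitrary sets of eigenvalues}\label{sect:arbitrary}
For most sets $S$, Corollary~\ref{cor:sym} rules out convex conditions valid in all dimensions. We show that the obstruction is confined to dimensions below $3N$. For symmetric operators, $(U,V)$ can be merged into $(X,Y)$, so we consider pairs only. By the spectral theorem, $\Gram(X\ Y)\in\HH^N_{\SSS{S}}$ means that there are a finite set $F\subseteq S$ and matrices $B_s\succeq0$ with
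\begin{equation}\label{eq:moments}
X^TX=\sum_{s\in F}B_s,\qquad X^TY=\sum_{s\in F}sB_s,\qquad Y^TY=\sum_{s\in F}s^2B_s .
\end{equation}
Carath\'eodory's theorem gives a solution with $\sum_s\rank B_s\le3N(N+1)/2$. To get a linear bound, we maximize the mass at one point, a standard device in moment theory (see \cite{MS} for matrix measures).

\begin{theorem}\label{th:3N}
Let $S\subseteq\R$ be nonempty and let $X,Y\in\R^{n\times N}$ with $n\ge3N$. Then $(X,Y)$ is $\SSS{S}$-interpolable if, and only if, $\Gram(X\ Y)\in\HH^N_{\SSS{S}}$. If $S$ has exactly three points, this equivalence fails in every dimension $n$ with $2N\le n<3N$.
\end{theorem}
\begin{proof}
Necessity is clear. For sufficiency, take a solution of \eqref{eq:moments} with $F\ne\emptyset$. We claim that there is a solution $(B'_s)_{s\in F}$ with $\sum_s\rank B'_s\le3N$. We may assume $|F|>3$.

Suppose first that every $B_s$ is positive definite. Fix $s_0\in F$, and let $(B'_s)$ maximize $\tr B'_{s_0}$ among the positive semidefinite families with the same three sums. This semidefinite program has a compact feasible set and is strictly feasible. Hence its dual is attained, with no duality gap \cite[Theorem 3.1]{VB}. Dual feasibility and complementary slackness give a symmetric matrix polynomial $P(s)=P_0+sP_1+s^2P_2$ with
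\[
P(s_0)\succeq I,\qquad P(s)B'_s=0\quad\text{for }s\in F\setminus\{s_0\}.
\]
The polynomial $\det P$ is nonzero and has degree at most $2N$. At each $s\in F\setminus\{s_0\}$, it vanishes to order at least $\dim\ker P(s)\ge\rank B'_s$. Therefore $\sum_{s\ne s_0}\rank B'_s\le2N$, and the claim follows since $\rank B'_{s_0}\le N$. In general, apply this to the family $(B_s+\varepsilon I)$ and let $\varepsilon\to0$. The resulting families are bounded, and the total rank cannot increase in the limit of a convergent subsequence.

Write $B'_s=X_s^TX_s$, where $X_s$ has $\rank B'_s$ rows. Stack the $X_s$ and add zero rows to obtain $X'\in\R^{n\times N}$. Let $M'$ be diagonal, with entry $s$ on the rows of $X_s$ and any element of $S$ on the added rows. The pairs $(X',M'X')$ and $(X,Y)$ have the same size and the same Gram matrix. Hence $Y=RM'R^TX$ for some orthogonal $R$.

Finally, let $|S|=3$ and $B_s=I_N$ for $s\in S$. The corresponding Gram matrix has size $2N$, so it is that of a pair $(X,Y)$ in any dimension $n\ge2N$. Suppose that $M\in\SSS{S}$ interpolates this pair, and let $\Pi_s$ be its spectral projectors. Equations \eqref{eq:moments} form an invertible Vandermonde system, so $X^T\Pi_sX=I_N$ for each $s$. Thus $n=\sum_s\rank\Pi_s\ge3N$.
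\end{proof}

\section{Application to Performance Estimation}\label{sect:application}
A PEP that maximizes over all dimensions only needs the set $\GG^N_\M$. Example~\ref{ex:three} therefore does not affect the dimension-free worst-case values computed in \cite{BDLGH}. Definition~\ref{def:cond} guarantees in addition that a feasible Gram matrix of rank $r\ge1$ is realized by an operator on $\R^r$. This is what one uses to build a worst-case instance from a factorization of the solution, or to model a fixed dimension by a rank constraint.

Theorem~\ref{th:sdp} provides this guarantee for many nonsymmetric classes. For instance, the strongly monotone and Lipschitz linear operators form the class
\[
\M_{\mu,L}=\{M:\ M+M^T\succeq2\mu I,\ \|M\|\le L\},\qquad 0\le\mu\le L .
\]

\begin{corollary}\label{cor:monotone}
Let $Z=(X\ Y\ U\ V)$ and $G=Z^TZ$. The quadruple is $\M_{\mu,L}$-interpolable if, and only if, some $H$ with first block column $Z^TY$ and third block row $V^TZ$ satisfies
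\[
H+H^T\succeq2\mu G,\qquad\vmat{LG}{H}{H^T}{LG}\succeq0 .
\]
\end{corollary}
\begin{proof}
This is statement 1 of Theorem~\ref{th:sdp}. The last inequality implies the range conditions in \eqref{eq:hat}, so $\Xi$ is not needed.
\end{proof}

Imposing exact conditions for the two properties separately would be a strict relaxation. Take $x=(1,0)^T$, $y=(3/5,4/5)^T$, $u=(0,1)^T$ and $v=(4/5,0)^T$. The matrices interpolating these data are
\[
\vmat{3/5}{t}{4/5}{0},\qquad t\in\R .
\]
Such a matrix has norm at most $1$ exactly when $t=0$, and it is monotone exactly when $t=-4/5$. The data pass both separate tests, but they are not $\M_{0,1}$-interpolable.

\section{Conclusion}
We determined which properties of a square matrix can be expressed exactly, in all dimensions, by convex constraints on the scalar products of its inputs and outputs. For closed constraints, they are the matrix convex constraints on $M$ or on a single resolvent $(M-\lambda I)^{-1}$, with the option of adding a block $\lambda I$. For symmetric matrices, this leaves an interval of eigenvalues and one further point. Every other set of eigenvalues is described correctly from dimension $3N$ on.

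The following questions remain open:
\begin{itemize}
\item Theorem~\ref{th:criterion} covers classes that are not compact. Can they be listed as explicitly as in Theorem~\ref{th:main}?
\item Which further classes appear if the number of data points is bounded, or if the method never calls $M^T$?
\item For a given set $S$, what is the smallest threshold that can replace $3N$ in Theorem~\ref{th:3N}?
\end{itemize}

\appendix
\section{Proof of Theorem \ref{th:main}}\label{app:proof}
For $p=(\alpha,\beta)^T\in\R^2$ and $w\in\R^N$, the vector $p\otimes w\in\R^{2N}$ has blocks $\alpha w$ and $\beta w$, and $(p\otimes w)(p\otimes w)^T=pp^T\otimes ww^T$.

\begin{definition}[Pivot]
A unit vector $p\in\R^2$ is a \emph{pivot} of $\M$ if, for all $N$, all $w\in\R^N$ and all $G\in\cl\HH^N_\M$,
\begin{equation}\label{eq:pivot}
G-pp^T\otimes ww^T\succeq0\quad\Longrightarrow\quad G-pp^T\otimes ww^T\in\cl\HH^N_\M .
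\end{equation}
\end{definition}

We will show that a pivot exists. The first lemma is a local version of this fact, in which the direction depends on the matrix.

\begin{lemma}\label{lem:local}
Let $\M$ satisfy {\rm(P1)} and {\rm(P3)}. Let $M\in\M_n$ with $n\ge2$, and let $g\in\R^n$ be nonzero. There is a unit vector $q\in\R^2$ such that, for all $N$, $X\in\R^{n\times N}$ and $w\in\R^N$, the matrix $Z=(X\ \ MX)$ satisfies
\[
Z^Tg=q\otimes w\quad\Longrightarrow\quad Z^TZ-\|g\|^{-2}\,qq^T\otimes ww^T\in\HH^N_\M .
\]
\end{lemma}
\begin{proof}
By (P1), we may assume that $g/\|g\|$ is the last basis vector. Write $M=\vmat Ab{c^T}d$ and take $t$ from (P3). Let $q$ be the normalization of the nonzero vector $(t,1+td)^T$.

Suppose $Z^Tg=q\otimes w$. Split a column of $X$ as $(x,\xi)$ with $\xi\in\R$, and its image under $M$ as $(y,\eta)$. Then $(\xi,\eta)=\tau(t,1+td)$ for some $\tau\in\R$. From $\eta=c^Tx+d\xi$ we get $c^Tx=\tau$, and so $\xi=t\,c^Tx$. Therefore $y=Ax+b\xi=(A+t\,bc^T)x$. Deleting the last row of $Z$ thus gives a pair interpolated by $A+t\,bc^T\in\M$. The deleted row is $(q\otimes w)^T/\|g\|$, which gives the stated Gram matrix.
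\end{proof}

The second lemma turns a failure of \eqref{eq:pivot} into a valid inequality that is nearly tight.

\begin{lemma}\label{lem:separation}
Let $\HH$ be a convex cone of positive semidefinite matrices and let $D\succeq0$. Suppose that some $G_0\in\cl\HH$ satisfies $G_0-D\succeq0$ and $G_0-D\notin\cl\HH$. Then there is a symmetric $Q$ such that $\ip QD=1$, $\ip QG\ge0$ for all $G\in\HH$, and
\[
\inf\{\ip QG:\ G\in\HH,\ G\succeq kD\}=0\qquad\text{for every }k>0 .
\]
\end{lemma}
\begin{proof}
We use standard facts on relative interiors and supporting hyperplanes \cite[Theorems 6.1, 6.3 and 11.6]{Rock}. Adding to $G_0$ a small positive multiple of a point of $\ri\HH$ preserves the hypotheses, so we may assume $G_0\in\ri\HH$. If $D$ is not in the linear span of $\HH$, take $Q$ orthogonal to $\HH$ with $\ip QD=1$. The infimum is then attained at $kG_0$.

Otherwise, put $G_s=G_0-sD$, and let $s^*$ be the largest $s\in[0,1]$ with $G_s\in\cl\HH$. Then $0<s^*<1$, and $G_{s^*}$ lies on the relative boundary of $\HH$. Some functional $\ip Q\cdot$ is therefore nonnegative on $\HH$, zero at $G_{s^*}$ and positive at $G_0$. Since $s^*\ip QD=\ip Q{G_0}>0$, we can normalize it so that $\ip QD=1$. For $0\le s<s^*$, we have $G_s\in\HH$ and $G_s\succeq(1-s^*)D$. The matrices $kG_s/(1-s^*)$, with $s$ increasing to $s^*$, show that the infimum is zero.
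\end{proof}

If no direction were a pivot, compactness of the circle would provide finitely many such inequalities that exclude all directions. We place the corresponding matrices in one direct sum and contradict Lemma~\ref{lem:local}. An additional block $M_0$ absorbs the difference between the direction given by that lemma and a nearby direction of the finite list.

\begin{proposition}[Existence of a pivot]\label{prop:pivot}
Every class with convex interpolation conditions has a pivot.
\end{proposition}
\begin{proof}
By Theorem~\ref{th:criterion}, $\M$ satisfies (P1)--(P3), and each $\HH^N_\M$ is a convex cone. Suppose first that all members of $\M$ are multiples of the identity. By (P2), the multiple is always the same number $m$. Let $p$ be the normalization of $(1,m)^T$. Then $\HH^N_\M=\{pp^T\otimes B:B\succeq0\}$, and $p$ is a pivot.

\emph{(The correcting block)} Otherwise, there are $M_0\in\M$ and a unit vector $g_0$ such that $g_0$ and $M_0^Tg_0$ are linearly independent. The map $x\mapsto(g_0^Tx,\ g_0^TM_0x)^T$ is then onto $\R^2$. Let $\phi$ be a linear right inverse of it, and put
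\[
\Gamma(v)=\Gram\big(\phi(v)\ \ M_0\phi(v)\big)\in\R^{2\times2},\qquad v\in\R^2 .
\]
The map $\Gamma$ is continuous and $\Gamma(0)=0$.

\emph{(A finite cover)} Assume that there is no pivot. For each unit vector $p$, choose $N_p$ and $w_p$ for which \eqref{eq:pivot} fails. Let $Q_p$ be given by Lemma~\ref{lem:separation} for $\HH=\HH^{N_p}_\M$ and $D=pp^T\otimes w_pw_p^T$. On symmetric $2\times2$ matrices, define $\ell_p(B)=\ip{Q_p}{B\otimes w_pw_p^T}$. Since $\ell_p(pp^T)=1$, the set
\[
O_p=\big\{q\in\R^2:\ \|q\|=1,\ \ \ell_p(qq^T)>\tfrac12,\ \ \ell_p(\Gamma(q-p))<\tfrac18\big\}
\]
is an open neighborhood of $p$ in the unit circle. Choose $p_1,\dots,p_k$ such that the sets $O_{p_j}$ cover the circle. From now on, we write the index $j$ in place of $p_j$.

\emph{(The direct sum)} By Lemma~\ref{lem:separation}, for $j=1,\dots,k$ there are $M_j\in\M$ and $Z_j=(X_j\ \ M_jX_j)$ such that
\[
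Z_j^TZ_j\succeq k\,(p_j\otimes w_j)(p_j\otimes w_j)^T,\qquad\ip{Q_j}{Z_j^TZ_j}<\tfrac18 .
\]
By the first inequality, the functional $Z_jz\mapsto(p_j\otimes w_j)^Tz$ is well defined on $\range Z_j$ and has norm at most $k^{-1/2}$. Hence there is a vector $g_j$ with $Z_j^Tg_j=p_j\otimes w_j$ and $\|g_j\|^2\le1/k$. Let
\[
M=M_0\oplus M_1\oplus\dots\oplus M_k\in\M ,
\]
and let $g$ be the vector with blocks $g_0,g_1,\dots,g_k$. Then $1\le\|g\|^2\le2$.

\emph{(The contradiction)} Let $q$ be given by Lemma~\ref{lem:local} for $M$ and $g$, and choose $j\in\{1,\dots,k\}$ with $q\in O_j$. Define a matrix $X$ with $N_j$ columns by its block rows: block $0$ is $\phi(q-p_j)\,w_j^T$, block $j$ is $X_j$, and all other blocks are zero. For $Z=(X\ \ MX)$, we get
\[
Z^Tg=(q-p_j)\otimes w_j+p_j\otimes w_j=q\otimes w_j,\qquad Z^TZ=Z_j^TZ_j+\Gamma(q-p_j)\otimes w_jw_j^T .
\]
By Lemma~\ref{lem:local}, the matrix $Z^TZ-\|g\|^{-2}qq^T\otimes w_jw_j^T$ lies in $\HH^{N_j}_\M$. The functional $\ip{Q_j}\cdot$ is nonnegative on this cone, so
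\[
0\le\ip{Q_j}{Z_j^TZ_j}+\ell_j(\Gamma(q-p_j))-\|g\|^{-2}\ell_j(qq^T)<\tfrac18+\tfrac18-\tfrac14=0 ,
\]
which is impossible.
\end{proof}

One more elementary fact is needed in both directions of the theorem.

\begin{lemma}\label{lem:kernel}
Let $K$ be a nonzero square matrix such that $\|Kx\|^2\le\rho\,|x^TKx|$ for some $\rho$ and all $x$. Then $K=WK_0W^T$ with $W$ isometric and $K_0$ invertible.
\end{lemma}
\begin{proof}
Let $Kz=0$ and suppose that $z^TKx\ne0$ for some $x$. Choose $\tau$ such that $(x+\tau z)^TK(x+\tau z)=x^TKx+\tau z^TKx$ vanishes. The hypothesis gives $Kx=K(x+\tau z)=0$, a contradiction. Thus $\ker K$ is orthogonal to $\range K$, and by dimension it is its orthogonal complement. Take for $W$ an orthonormal basis of $\range K$, and $K_0=W^TKW$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{(Necessity)} Let $\M$ have closed convex conditions. It is compact by Theorem~\ref{th:criterion}, the cones $\HH^N_\M$ are closed, and there is a pivot $p=(\alpha,\beta)^T$ by Proposition~\ref{prop:pivot}. We claim that, for $M\in\M$, any $X$ and any isometric $W$,
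\begin{equation}\label{eq:compress}
\range(\beta X-\alpha MX)\subseteq\range W\quad\Longrightarrow\quad M'W^TX=W^TMX\ \text{ for some }M'\in\M .
\end{equation}
Indeed, let $\Pi=I-WW^T$ and $E=\Pi(\alpha X+\beta MX)$. The hypothesis reads $\beta\Pi X=\alpha\Pi MX$, so $\Pi X=\alpha E$ and $\Pi MX=\beta E$. Therefore
\[
\Gram(W^TX\ \ W^TMX)=\Gram(X\ \ MX)-pp^T\otimes E^TE .
\]
Write $E^TE$ as a sum of matrices $ww^T$ and subtract the terms one at a time. All intermediate matrices are positive semidefinite, so \eqref{eq:pivot} shows that the left-hand side lies in $\HH^N_\M$. By Definition~\ref{def:cond}, the pair $(W^TX,W^TMX)$ is interpolable. This proves \eqref{eq:compress}.

If $\alpha=0$, then \eqref{eq:compress} with $X=W$ gives $W^TMW\in\M$. Together with (P2), this shows that $\M$ is of type (I).

If $\alpha\ne0$, let $\lambda=\beta/\alpha$ and $\K=\{M-\lambda I:M\in\M\}$. This class is compact and satisfies (P1)--(P3), so it also has closed convex conditions. For $K\in\K$, \eqref{eq:compress} becomes
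\begin{equation}\label{eq:compressK}
\range(KX)\subseteq\range W\quad\Longrightarrow\quad K'W^TX=W^TKX\ \text{ for some }K'\in\K .
\end{equation}
If $\K$ contains only zero matrices, then $\M=\{\lambda I_n:n\ge1\}$ is of type (I). Assume that this is not the case, and let $\rho$ bound the norm on $\K$.

When $Kx\ne0$, apply \eqref{eq:compressK} with $X=x$ and $W=Kx/\|Kx\|$. We obtain a scalar $\kappa\in\K_1$ with $\kappa\,x^TKx=\|Kx\|^2$. Hence $\|Kx\|^2\le\rho|x^TKx|$ for all $K\in\K$ and all $x$. By Lemma~\ref{lem:kernel}, every nonzero $K\in\K$ equals $WK_0W^T$ with $K_0$ invertible. Moreover $K_0\in\K$, by \eqref{eq:compressK} with $X=W$. The set
\[
\C=\{K^{-1}:\ K\in\K\text{ invertible}\}
\]
is therefore nonempty. Clearly $0\notin\C_1$, and $\C$ is closed under direct sums by (P2).

For $T=K^{-1}\in\C$ and $W$ isometric, apply \eqref{eq:compressK} with $X=TW$. It gives $K'W^TTW=I$, so $W^TTW\in\C$. Thus $\C$ is matrix convex. It is also closed: if $T_i\in\C_n$ tend to $T$, a subsequence of $(T_i^{-1})$ tends to some $K\in\K_n$, and $KT=I$. By the previous paragraph, $\K\subseteq\Res^+_0(\C)$.

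If $0\in\K_1$, then (P1) and (P2) give the reverse inclusion, and $\M$ is of type (III). If $0\notin\K_1$, the matrix $\mathrm{diag}(1,0)$ is not in the closed cone $\HH^1_\K$. There is then an $\varepsilon>0$ such that $\|Kx\|\ge\varepsilon\|x\|$ for all $K\in\K$ and all $x$. So every member of $\K$ is invertible, $\C$ is bounded, and $\M$ is of type (II).

\emph{(Sufficiency)} We check the hypotheses of Theorem~\ref{th:criterion}. Properties (P1) and (P2) are clear for all three types. A class of type (I) is compact and satisfies (P3) with $t=0$. For types (II) and (III), we may assume $\lambda=0$, since a shift by $\lambda I$ affects neither (P3) nor compactness.

For (P3), the zero matrix of type (III) poses no difficulty. Consider
\[
K=WT^{-1}W^T=\vmat Ab{c^T}d
\]
of size $n+1\ge2$, where $T\in\C$ and $W$ is isometric, with $W=I$ for type (II). Let $e$ be the last basis vector and $f=W^Te$. If $f=0$, the type is (III) and the last row of $W$ is zero, so $A\in\Res_0^+(\C)$.

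If $f\ne0$, then $d=f^TT^{-1}f$ is nonzero by \eqref{eq:gamma} applied to $x=T^{-1}f$. Let the columns of $F$ be an orthonormal basis of $f^\perp$. We have
\[
T^{-1}-d^{-1}T^{-1}ff^TT^{-1}=F(F^TTF)^{-1}F^T ,
\]
where the right-hand side is read as $0$ if $T$ is a scalar. Indeed, both sides map $f$ to $0$ and $TF$ to $F$, and the columns of $(f\ \ TF)$ form a basis because $d\ne0$. Multiplying by $W$ on the left and $W^T$ on the right gives
\[
(A-d^{-1}bc^T)\oplus0=K-d^{-1}Kee^TK=(WF)(F^TTF)^{-1}(WF)^T .
\]
The matrix $WF$ is isometric, and its last row is $f^TF=0$. Deleting this row shows that $A-d^{-1}bc^T\in\Res_0^+(\C)$. For type (II), the remaining rows of $WF$ form an orthogonal $n\times n$ matrix, so $A-d^{-1}bc^T\in\Res_0(\C)$. This proves (P3).

It remains to prove compactness. Both classes are bounded by $1/\gamma$. For type (II), the members of size $n$ form a continuous image of the compact set $\C_n$. For type (III), let a sequence of members converge to $K$. If $K=0$, there is nothing to prove. Otherwise, we may write the sequence as $K_i=W_iT_i^{-1}W_i^T$. Applying \eqref{eq:gamma} to $T_i$ and the vector $T_i^{-1}W_i^Tx$ gives $\gamma\|K_ix\|^2\le|x^TK_ix|$. The same inequality holds for $K$, so $K=WK_0W^T$ as in Lemma~\ref{lem:kernel}.

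Put $P_i=K_iWK_0^{-1}$ and $E_i=T_i^{-1}W_i^TWK_0^{-1}$. Then $P_i=W_iE_i$ and $P_i\to W$, so
\[
E_i^TE_i=P_i^TP_i\to I,\qquad E_i^TT_iE_i=P_i^TWK_0^{-1}\to K_0^{-1}.
\]
For large $i$, the matrix $E_i(E_i^TE_i)^{-1/2}$ is isometric, and the corresponding compressions of $T_i$ tend to $K_0^{-1}$. Since $\C$ is closed and matrix convex, $K_0^{-1}\in\C$. Hence $K\in\Res^+_0(\C)$.
\end{proof}

\end{document}
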